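# Optimal estimation of sparse translation tables from unaligned data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In IBM Model 1, and in related models for aggregate counts, one observes $n$ pairs of bags of words. The second bag of a pair is obtained by passing the words of the first through a stochastic matrix $T$. Which word produced which is not recorded.

This paper determines how much data is needed to estimate a sparse $T$. Suppose that source bags have mean length $m$, that $T$ has $S$ non-zero entries, and that independently drawn source and target words are possible translations with probability $\theta$. In Model 1, the number of words necessary and sufficient for error $\varepsilon$ is, up to absolute constants,
$$\frac{S}{\varepsilon^2}+\frac{S\log(e/\theta)}{\varepsilon\log\left(1+\varepsilon/(m\theta)\right)} .$$
Neither the vocabulary sizes nor the smallest word frequency enters. The bound is attained by a tuning-free estimator that costs about as much as one EM iteration and a sort.

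We also prove that maximum likelihood, with or without additive smoothing, can require of order $S^2$ pairs on tables for which order $S$ pairs suffice.

## 1 Introduction

Learning a conditional distribution from inputs and outputs that are matched only in groups is a basic form of weak supervision. Its best known instance is IBM Model 1 (Brown et al., 1993a), the starting point of statistical word alignment. The same problem arises in ecological inference (Goodman, 1953), in estimating Markov chains from population counts (Lee, Judge and Zellner, 1970), and in traffic analysis of anonymous networks (Pérez-González and Troncoso, 2012).

We use the terminology of translation. Let $\mathcal A$ and $\mathcal B$ be finite source and target vocabularies. The *translation table* is the row-stochastic matrix with entries
$$T_{ab}=\mathbb P(\text{target word } b\mid\text{source word } a).$$
We observe i.i.d. pairs of count vectors $(X_i,Y_i)$, $i\in[n]$. A source bag has Poisson length with mean $m\ge1$, and its tokens are i.i.d. from a distribution $\pi$ with positive entries. Equivalently,
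$$X_{ia}\sim\mathrm{Poi}(\lambda_a)\ \text{ independently},\qquad \lambda_a=m\pi_a. \tag{1}$$
The source tokens produce target tokens independently of each other, in one of two ways.

- **Model 1.** A token of $a$ produces a $\mathrm{Poi}(1)$ number of independent draws from $T_{a\cdot}$.
- **One-to-one model.** A token of $a$ produces exactly one draw from $T_{a\cdot}$.

The target bag also receives an independent $\mathrm{Poi}(\nu_b)$ number of spurious copies of each word $b$, where $\|\nu\|_1\le m$. In Model 1 the target counts are therefore conditionally independent, with
$$Y_{ib}\mid X_i\sim\mathrm{Poi}\Big(\nu_b+\sum_aX_{ia}T_{ab}\Big). \tag{2}$$
Given the two lengths, each target token translates either a uniformly chosen source token or a null word of weight $\|\nu\|_1$. This is the mechanism of Brown et al. (1993a). The one-to-one model is the usual model for aggregate counts.

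The goal is to estimate $T$, without knowing $\pi$ or $\nu$, in the loss
$$\|\widehat T-T\|_\pi:=\sum_a\pi_a\|\widehat T_{a\cdot}-T_{a\cdot}\|_1 .$$

In language processing, $T$ is usually fitted by maximum likelihood through the EM algorithm. It has long been observed that rare source words then act as "garbage collectors", attracting target words that do not translate them (Brown et al., 1993b). Remedies include additive smoothing (Moore, 2004) and sparsity penalties (Vaswani, Huang and Chiang, 2012). Another tradition ranks word pairs by association scores (Gale and Church, 1991; Dunning, 1993). These methods are supported mainly by experiments.

A second line of work uses moments. Bernstein and Sheldon (2016) prove consistency for a fixed state space, and Pérez-González and Troncoso (2012) calculate the mean squared error of least squares. These guarantees do not replace the number $|\mathcal A||\mathcal B|$ of parameters by the number of non-zero ones.

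Sharper results are available for neighboring problems. Blythe, Smith and Smith (2010) and Scarlett and Cevher (2017) treat deterministic tables, in cross-situational word learning and in pooled data, respectively. Busa-Fekete et al. (2025) quantify the effect of bag size on learning from binary label proportions. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) study the information in a single long unaligned sample, and Beier et al. (2024) prove a consistency result for many such samples.

Vocabularies are large, most words are rare, and most words have few translations. We are not aware of a previous determination of the sample complexity in this setting, of an estimator known to attain it, or of a result deciding whether maximum likelihood does.

### 1.1 Our contributions

**A minimax lower bound.** Let $q$ be the distribution of target words. We call
$$\mathrm{amb}(\pi,T,\nu):=\sum_{a,b}\pi_aq_b\,1\{T_{ab}>0\}$$
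the *ambiguity*. Define
$$\Psi(\varepsilon,\theta):=\frac1{\varepsilon^2}+\frac{\log(e/\theta)}{\varepsilon\log\left(1+\varepsilon/(m\theta)\right)} . \tag{3}$$
Theorem 1 shows that, for tables with at most $S$ non-zero entries and ambiguity at most $\theta$, error $\varepsilon$ requires $nm\gtrsim S\,\Psi(\varepsilon,\theta)$. The first term of (3) is present even if the alignments are observed. The second is the price of losing them.

**A tuning-free estimator.** For each source word, Algorithm 1 ranks the target words by evidence of dependence. It then assigns them unbiased covariance estimates, clipped at zero, in that order until the row has total mass one.

**Optimality and adaptation.** Theorem 4 is a finite sample oracle inequality for each row of an arbitrary table. Corollary 5 deduces that the estimator matches the lower bound up to absolute constants, with no knowledge of $S$ or $\theta$.

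**Suboptimality of maximum likelihood.** Theorem 2 gives a quantitative form of the garbage collector effect. It shows that no amount of additive smoothing removes the effect.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The number of non-zero entries of $T$ is $\|T\|_0$. For a vector $v$ and a set $F$, we let $v(F)=\sum_{b\in F}v_b$, and $v1_F$ is $v$ with its entries outside $F$ set to zero. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

The expected number of source tokens is $N=nm$. Further,
$$\mu_b=\mathbb EY_{ib}=\nu_b+\sum_a\lambda_aT_{ab},\qquad q_b=\mu_b/\|\mu\|_1 ,$$
and $m\le\|\mu\|_1\le2m$.

## 2 Minimax lower bounds for $\|\widehat T-T\|_\pi$

Consider the parameter space
$$\mathcal T(S,\theta):=\left\{(\pi,T,\nu):\ \|T\|_0\le S,\ \ \mathrm{amb}(\pi,T,\nu)\le\theta\right\},$$
in which the vocabularies are arbitrary finite sets.

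**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\theta\le1$, $S\ge C_0/\theta$ and $0<\varepsilon\le1/20$. In Model 1, if $N\le c_0S\,\Psi(\varepsilon,\theta)$, then*
$$\inf_{\widehat T}\ \sup_{\mathcal T(S,\theta)}\ \mathbb E\|\widehat T-T\|_\pi>\varepsilon .$$
*The same holds in the one-to-one model if, in addition, $\varepsilon\ge1/m$.*

**Remark.** The condition $S\ge C_0/\theta$ is necessary up to its constant. Indeed, $q_b\ge\pi_aT_{ab}/2$, so the ambiguity is always at least $\frac12\sum_{a,b}(\pi_aT_{ab})^2\ge1/(2S)$.

The bound holds even when $\pi$ and $\nu$ are known. In Model 1, the construction uses no spurious words if $\varepsilon\ge\sqrt\theta$, and a fraction at most $\sqrt\theta$ of them otherwise.

## 3 Estimation of $T$

### 3.1 Recovery of $T$ in the noise-free case

The source counts in (1) are independent. Hence, in both models,
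$$\mathrm{Cov}(X_{ia},Y_{ib})=\lambda_aT_{ab},\qquad \sum_b\mathrm{Cov}(X_{ia},Y_{ib})=\mathbb EX_{ia}. \tag{4}$$
The first identity recovers $T$ from population moments.

Two further facts are useful with finite data. If $T_{ab}=0$, then $X_{ia}$ and $Y_{ib}$ are independent, so zero entries can be tested without knowing any word frequency. Moreover, the second identity in (4) says that the total mass of each row of covariances is an easily estimated mean.

### 3.2 Estimation of $T$ in the noisy case

We take $n$ to be a multiple of four and split the data into two halves. Each half is divided into $n/4$ disjoint couples $(i,i')$. For each couple, set
$$D^{(i,i')}_{ab}=(X_{ia}-X_{i'a})(Y_{ib}-Y_{i'b}).$$

The first half provides a ranking. With all sums taken over this half, let
$$\Sigma_{ab}=\sum_{(i,i')}D^{(i,i')}_{ab},\qquad Q_{ab}=\sum_{(i,i')}\big(D^{(i,i')}_{ab}\big)^2,$$
$$C_{ab}=\sum_i1\{X_{ia}Y_{ib}\ge1\},\qquad \widehat\beta_{ab}=\frac2n\Big(\sum_iX_{ia}\Big)\Big(\sum_iY_{ib}\Big).$$
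With the convention $0/0=0$, the score of $(a,b)$ is
$$\xi_{ab}=\max\left\{\frac{(\Sigma_{ab})_+^2}{2Q_{ab}},\ \ C_{ab}\log_+\frac{C_{ab}}{e\widehat\beta_{ab}}\right\}+\frac12\log\big(1+\widehat\beta_{ab}\big). \tag{5}$$

The second half provides the values. With sums over that half, let
$$c_{ab}=\Big(\sum_{(i,i')}D^{(i,i')}_{ab}\Big)_+,\qquad R_a=\sum_iX_{ia}. \tag{6}$$
For each $a$, list the target words as $b_1,b_2,\dots$ in order of decreasing score, and set
$$w_{ab_j}=\min\Big\{c_{ab_j},\ \Big(R_a-\sum_{l<j}c_{ab_l}\Big)_+\Big\},\qquad \widehat T_{a\cdot}=\frac{w_{a\cdot}}{\|w_{a\cdot}\|_1}. \tag{7}$$
If $w_{a\cdot}=0$, we let $\widehat T_{a\cdot}$ be any fixed probability vector.

> **Algorithm 1 (rank and fill).** Input: the pairs $(X_i,Y_i)$, $i\in[n]$.
> 1. Compute the scores (5) from the first half of the data.
> 2. Compute the values and budgets (6) from the second half.
> 3. For each source word, sort the target words by score and compute (7).
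> 4. Return $\widehat T$.

**Remark.** The first statistic in (5) is a self-normalized sum, calibrated by symmetry as in Efron (1969). The second comes from a tail bound for Fisher's exact test, and is more powerful for rare words. The last term is a $p$-value weight in the sense of Genovese, Roeder and Wasserman (2006). It is chosen so that the expected cost of wrongly admitting $b$ is at most proportional to $\mu_b$. These costs have a bounded sum however large the vocabulary is.

### 3.3 Comparison with existing methods

**Comparison with maximum likelihood.** The standard estimator $\widehat T^{\alpha}$ maximizes
$$\sum_{i,b}Y_{ib}\log\Big(\sum_aX_{ia}T_{ab}\Big)+\alpha\sum_{a,b}\log T_{ab} \tag{8}$$
over row-stochastic matrices. The case $\alpha=0$ is the estimator of Brown et al. (1993a), and $\alpha>0$ corresponds to the additive smoothing of Moore (2004). The next theorem holds whether or not (8) includes a null word, that is, an extra source word with count one in every pair.

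**Theorem 2.** *Fix $m\ge1$. For every $K$ there is an instance of Model 1 with $\|T\|_0=2K$ and $\nu=0$ such that the following holds. If $K\to\infty$, $n/K\to\infty$ and $n/K^2\to0$, then, with probability tending to one, every maximizer of (8), for every $\alpha\ge0$, satisfies*
$$\|\widehat T^\alpha-T\|_\pi\ge1/7 .$$

On the same instances, the risk of Algorithm 1 is $O(\sqrt{K/n})$ by Corollary 5. Both vocabularies have $K+1$ words, so maximum likelihood remains inconsistent until $n$ is comparable to the number of entries of a dense table.

**Comparison with thresholded moments.** One could threshold the empirical covariances at levels given by a union bound. The levels would depend on unknown frequencies, and the resulting bound would carry a factor $\log(|\mathcal A||\mathcal B|)$. In (7), the cut-off is determined separately for each row by its total mass.

Bing, Bunea and Wegkamp (2020) use a sum-to-one constraint in place of row-dependent thresholds in topic models, through a quadratic program over the simplex. Lemma 3 below is a version of that technique for an arbitrary ranking.

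## 4 Upper bounds for $\|\widehat T-T\|_\pi$

The filling step competes with the best cut-off of the ranking, whatever the ranking is.

**Lemma 3.** *For every $a$, every $r>0$, and every initial segment $F$ of the list $b_1,b_2,\dots$,*
$$r\,\|\widehat T_{a\cdot}-T_{a\cdot}\|_1\le2|R_a-r|+2\,\|c_{a\cdot}1_F-rT_{a\cdot}\|_1 .$$

In the analysis we may therefore choose the cut-off using the unknown parameters. This leads to our main upper bound.

**Theorem 4.** *Consider either model, with an arbitrary table $T$. Let $a\in\mathcal A$ and $\varepsilon,\theta\in(0,1]$, and let $J\subseteq\mathcal B$ be a non-empty set with $q(J)\le\theta$. If*
$$N\pi_a\ge2|J|\,\Psi(\varepsilon,\theta), \tag{9}$$
*then, for an absolute constant $C$, the output of Algorithm 1 satisfies*
$$\mathbb E\|\widehat T_{a\cdot}-T_{a\cdot}\|_1\le C\varepsilon+32\sum_{b\notin J}T_{ab}.$$

**Remark.** The estimator does not depend on $J$, $\theta$ or $\varepsilon$, so the bound holds with the best choice for each row. In particular, the rows need only be approximately sparse. The other rows matter only through $q(J)$, and may be dense.

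**Corollary 5 (The minimax sample complexity).** *There is an absolute constant $C_1$ such that, in either model and for all $\varepsilon,\theta\in(0,1]$, the condition $N\ge C_1S\,\Psi(\varepsilon,\theta)$ implies*
$$\sup_{\mathcal T(S,\theta)}\mathbb E\|\widehat T-T\|_\pi\le\varepsilon .$$
*Consequently, under the conditions of Theorem 1 on $S$, $\theta$ and $\varepsilon$, the smallest $N$ with minimax risk at most $\varepsilon$ satisfies*
$$N\asymp S\,\Psi(\varepsilon,\theta).$$

**Remark (The regimes in Corollary 5).**

1. If $m\le\theta^{-(1-c)}$ for a fixed $c\in(0,1)$, then $N\asymp S/\varepsilon^2$, with constants depending on $c$. Observing the alignments would save only a constant factor.
2. If $m\theta\ge1$, then $n\asymp S\theta\log(e/\theta)/\varepsilon^2$. The number of pairs needed no longer depends on their length.
3. With no restriction on the ambiguity, that is, with $\theta=1$, we get $n\asymp S/\varepsilon^2$ for every $m$.
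4. Suppose that both vocabularies consist of $K$ equally frequent words and each row has $s$ non-zero entries. Then $S=Ks$ and $\theta=s/K$. For $m\ge K/s$, it suffices to observe $O(s^2\log(eK/s)/\varepsilon^2)$ pairs, which can be far fewer than $K$.

## 5 Practical aspects of the algorithm

**Computation.** A couple contributes only to entries $(a,b)$ for which both words occur in it. All the sums in (5) and (6) can thus be accumulated with $O(nm^2)$ expected operations, the order of one EM iteration. Scores are needed only where $c_{ab}>0$, so at most $O(nm^2)$ numbers are sorted, in expectation.

**Use of the whole sample.** One may exchange the two halves and average the resulting estimates, or average over several random splits. The loss is convex, so all the upper bounds continue to hold.

## 6 Conclusion

We have determined the sample complexity of sparse tables in Model 1 up to absolute constants, and given a fast adaptive estimator that attains it. Maximum likelihood and its smoothed versions can be quadratically worse.

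For the one-to-one model, the upper bound holds at all accuracies, and we have proved it optimal for $\varepsilon\ge1/m$. Our analysis relies on the independence of the source counts in (1). Fixed bag lengths and correlated source words are not covered, and the constants have not been optimized.

## Appendix A. Proofs

### A.1 Notation and three useful facts

When $a$ is fixed, we write $\lambda=\lambda_a$ and
$$r=n\lambda/2,\qquad \beta_b=r\mu_b .$$
Target words with $\mu_b=0$ never occur and are ignored. Note that $\mu_b\ge\lambda T_{ab}$.

**(a)** Let $Z$ be the number of copies of $b$ produced by one token of $a$. It is Poisson or Bernoulli with mean $T_{ab}$, so $\mathbb EZ^2\le2T_{ab}$ and $\mathbb P(Z\ge1)\ge T_{ab}/2$.

The vector $(X_{ia},Y_{ib})$ is compound Poisson. Its covariance is $\lambda T_{ab}$, its joint cumulant of order $(2,2)$ is $\lambda\mathbb EZ^2$, and $\mathrm{Var}(Y_{ib})\le2\mu_b$. Taking the difference of two independent copies doubles all cumulants of even order. Hence $\mathbb ED_{ab}=2\lambda T_{ab}$ and
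$$\mathbb ED_{ab}^2=2\lambda\mathbb EZ^2+4\lambda\mathrm{Var}(Y_{ib})+8\lambda^2T_{ab}^2\le16\lambda(T_{ab}+\mu_b).$$
Summing over $n/4$ couples gives
$$\mathbb E\Sigma_{ab}=rT_{ab},\qquad\mathrm{Var}(\Sigma_{ab})\le\mathbb EQ_{ab}\le8(rT_{ab}+\beta_b). \tag{10}$$
The variable $c_{ab}$ is an independent copy of $(\Sigma_{ab})_+$.

**(b)** Let $W\sim\mathrm{Poi}(\omega)$ and $\Lambda=\nu_0+\gamma W$, with $\nu_0\ge0$ and $\gamma>0$, and put $\bar\Lambda=\mathbb E\Lambda$. We use the identity $\mathbb E[Wg(W)]=\omega\mathbb Eg(W+1)$ and Jensen's inequality to obtain
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Poi}(\Lambda)\,\|\,\mathrm{Poi}(\bar\Lambda)\big)=\nu_0\mathbb E\log\frac{\Lambda}{\bar\Lambda}+\gamma\omega\,\mathbb E\log\frac{\Lambda+\gamma}{\bar\Lambda}\le\gamma\omega\log\Big(1+\frac{\gamma}{\bar\Lambda}\Big). \tag{11}$$
The term with $\nu_0$ is absent when $\nu_0=0$.

**(c)** By concavity,
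$$\log(1+ux)\le u\log(1+x)\qquad\text{for all }u\ge1,\ x\ge0. \tag{12}$$

### A.2 Proof of Theorem 1 in Section 2

Put $\delta=5\varepsilon\le1/4$, and let $\Psi_2$ denote the second term of (3). It suffices to show, for a small absolute constant $c$, that the minimax risk is at least $\delta/4$ in each of the cases $N\le cS/\varepsilon^2$ and $N\le cS\Psi_2$.

**Step 1: the first term, in both models.** Take $K=\lfloor S/2\rfloor$ equally frequent source words and $\nu=0$. Give each word $a$ two translations of its own, with probabilities $(1\pm\delta z_a)/2$, where $z_a\in\{-1,1\}$. The ambiguity is $1/K\le\theta$.

Reveal the alignments. Word $a$ produces $N/K$ tokens on average. The divergence between the laws for two sign vectors that differ only at $a$ is therefore
$$\frac NK\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{4N\delta^2}K .$$
If $N\le K/(8\delta^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. Under uniformly random signs, every estimator of $z_a$ then errs with probability at least $1/4$.

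Estimate $z_a$ by the candidate row nearest to $\widehat T_{a\cdot}$. An error implies $\|\widehat T_{a\cdot}-T_{a\cdot}\|_1\ge\delta$, so the risk is at least $\delta/4$.

**Step 2: a reduction for the second term.** Replacing $\theta$ by $2^{-12}\theta$ shrinks the parameter space and, by (12), decreases $\Psi_2$ by a factor of at most $2^{12}$. Taking $C_0=2^{16}$, we may thus assume $\theta\le2^{-12}$ and $S\theta\ge16$.

In each model we choose below an integer $P$ with $\theta^{-1/2}\le P\le2/\theta$. Since $P\le S/8$, there is a multiple $K$ of $P$ in $[S/8,S/4]$. Call a map $z:[K]\to[P]$ *balanced* if it takes each value $K/P$ times.

We construct instances indexed by the balanced maps, of the form required in Lemma 6 below, with $\rho\gamma=\delta$. We also find a law $\mathbb Q$, not depending on $z$, such that the law $\mathbb P_z$ of one pair satisfies
$$\mathrm{KL}(\mathbb P_z\,\|\,\mathbb Q)\lesssim\varepsilon m\log\Big(1+\frac{\varepsilon}{m\theta}\Big). \tag{13}$$
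Since $K\log P\gtrsim S\log(e/\theta)$, Lemma 6 then gives risk at least $\delta/4$ whenever $N\le cS\Psi_2$.

In both constructions, $W_b=\sum_{a\in[K]:z_a=b}X_{ia}$ for $b\in[P]$.

**Step 3: Model 1.** Let $g=\max(\delta,\sqrt\theta)$ and $P=\lceil2g/\theta\rceil$. Then $\theta^{-1/2}\le P\le4g/\theta\le1/\theta$.

Take $K$ equally frequent source words. Word $a$ is translated as $z_a\in[P]$ with probability $\delta$, and as a target word of its own otherwise. Let $\nu_b=(g-\delta)m/P$ for $b\in[P]$, and $\nu_b=0$ elsewhere. There are $2K\le S$ non-zero entries, and the ambiguity is at most $g/P+1/K\le\theta$.

For $b\in[P]$ we have $W_b\sim\mathrm{Poi}(m/P)$ and $\mu_b=gm/P\ge m\theta/4$. Define $\mathbb Q$ by replacing the counts of these $P$ words by independent $\mathrm{Poi}(\mu_b)$ variables. By (2) and (11),
$$\mathrm{KL}(\mathbb P_z\,\|\,\mathbb Q)\le\delta m\log\Big(1+\frac{4\delta}{m\theta}\Big).$$
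Together with (12), this proves (13).

**Step 4: the one-to-one model.** If $m\le\theta^{-1/2}$, then (12) gives $\log(1+\varepsilon/(m\theta))\ge\varepsilon\log(1+\theta^{-1/2})$. Hence $\Psi_2\le4/\varepsilon^2$, and Step 1 suffices. Assume from now on that $m>\theta^{-1/2}$.

Set $\rho=\delta$ if $\delta\ge\sqrt\theta/4$, and $\rho=\sqrt\theta/2$ otherwise. Let $\gamma=\delta/\rho$ and $P=\lceil4\rho/\theta\rceil$. Then $\theta^{-1/2}\le P\le8\rho/\theta\le2/\theta$. The instance has three components.

- There are $K$ *active* source words, each of probability $\rho/K$. Active word $a$ is translated as $z_a$ with probability $\gamma$, and as a common word $0$ otherwise.
- There are $K$ further source words, each of probability $(1-\rho)/K$ and with a single translation of its own.
- The spurious intensities are $\nu_b=m/P$ for $b\in[P]$, and zero elsewhere.

There are at most $3K\le S$ non-zero entries. The ambiguity is at most $\rho/P+\rho^21\{\gamma<1\}+1/K\le\theta$.

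*Case $\gamma=1$.* For $b\in[P]$, the count $Y_{ib}$ is the sum of $W_b\sim\mathrm{Poi}(\delta m/P)$ and an independent $\mathrm{Poi}(m/P)$ variable. Let $\mathbb Q$ replace these counts by independent Poisson variables with the same means.

The entropy $h(u)$ of $V\sim\mathrm{Poi}(u)$ satisfies $h'(u)=\mathbb E\log((V+1)/u)\le\log(1+1/u)$. Thus
$$\mathrm{KL}(\mathbb P_z\,\|\,\mathbb Q)=P\Big[h\Big(\frac{(1+\delta)m}P\Big)-h\Big(\frac mP\Big)\Big]\le\delta m\log\Big(1+\frac{8\delta}{m\theta}\Big),$$
which gives (13).

*Case $\gamma<1$.* Here $\delta<\rho/2$. Let $B$ and $G$ count the active tokens translated into $[P]$ and into $0$, and let $V$ count the spurious tokens. These are independent Poisson variables with means $\delta m$, $(\rho-\delta)m$ and $m$. Put $M=B+G$ and $M'=B+V$.

Let $Y'$ be the vector of target counts on $[P]$. Define $\mathbb Q$ by replacing $Y'$ by the histogram of $M'$ fresh uniform draws from $[P]$. Then
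$$\mathrm{KL}(\mathbb P_z\,\|\,\mathbb Q)=I(W;Y'\mid B,G,V).$$
Given $(B,G,V)$, the vectors $W$ and $Y'$ are the histograms of two i.i.d. uniform samples, of sizes $M$ and $M'$, that share $B$ observations. We bound their mutual information in two ways.

First, it is at most $B\log P$, by data processing.

Second, let $\varphi_0=1,\varphi_1,\dots,\varphi_{P-1}$ be an orthonormal basis for the uniform law on $[P]$. For a multiset $\sigma$ of $k\le M$ elements of $[P-1]$, sum all distinct products $\prod_{l\le M}\varphi_{j_l}(u_l)$ whose non-zero indices form $\sigma$, and normalize the sum. The resulting functions are an orthonormal basis of the symmetric functions of the first sample $u_1,\dots,u_M$. Do the same for the second sample.

Functions from the two bases are uncorrelated unless they have the same $\sigma$. In that case, counting common products shows that their inner product is $\binom Bk\big/\sqrt{\binom Mk\binom{M'}k}$. Let $\zeta=B^2/(MM')$, with $\zeta=0$ if $B=0$. By Parseval's identity, the $\chi^2$-divergence of the joint law from the product of its marginals satisfies
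$$1+\chi^2=\sum_{k\le B}\binom{P+k-2}k\frac{\binom Bk^2}{\binom Mk\binom{M'}k}\le(1-\zeta)^{-(P-1)} .$$
Second moment formulas of this kind appear in the broken sample problem (Jiao, Wu and Xu, 2025). If $B\le V$, then $\zeta\le1/2$, and the mutual information is at most $\log(1+\chi^2)\le2P\zeta$.

It remains to average these bounds. We have $\delta m\ge1$, and $\mathbb E(U+1)^{-1}\le1/\mathbb EU$ for Poisson $U$. The identity in (b) therefore gives
$$\mathbb E\zeta\le\delta m\,\mathbb E\frac{B+1}{(G+1)(V+1)}\le\frac{\delta m(\delta m+1)}{(\rho-\delta)m^2}\le\frac{4\delta^2}\rho$$
and
$$\mathbb E\big[B1\{B>V\}\big]=\delta m\,\mathbb P(B\ge V)\le\delta m\,\mathbb E2^{B-V}\le\delta me^{-m/4}\le\delta^2m^2e^{-m/4}\le9\delta^2 .$$
Using $P\le8\rho/\theta$ and $\log P\le2/\theta$, we obtain $\mathrm{KL}(\mathbb P_z\,\|\,\mathbb Q)\le82\delta^2/\theta$. Finally, $\delta<\sqrt\theta<m\theta$, so $\delta^2/\theta\le2\delta m\log(1+\delta/(m\theta))$. This proves (13) and the theorem. ∎

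The reduction in Step 2 used the following instance of Fano's inequality for approximate recovery (see Duchi and Wainwright, 2013).

**Lemma 6.** *Let $P\ge64$ divide $K$. Consider instances indexed by the balanced maps $z:[K]\to[P]$, in which $\pi_a=\rho/K$ and $T_{ab}=\gamma1\{b=z_a\}$ for all $a\in[K]$ and $b\in[P]$. Suppose that some law $\mathbb Q$ satisfies $n\,\mathrm{KL}(\mathbb P_z\,\|\,\mathbb Q)\le(K\log P)/16$ for all $z$. Then every estimator has risk at least $\rho\gamma/4$ on one of these instances.*

*Proof.* Draw $z$ uniformly, and let $\widehat z_a$ maximize $\widehat T_{ab}$ over $b\in[P]$. If $\widehat z_a\ne z_a$, then $\|\widehat T_{a\cdot}-T_{a\cdot}\|_1\ge\gamma$. Let $E$ be the event that $\widehat z$ and $z$ agree in at least $K/2$ coordinates.

Suppose first that $\widehat z$ were independent of $z$. Revealing any given $\lceil K/2\rceil$ coordinates of $z$ in turn, each matches $\widehat z$ with conditional probability at most $2/P$. So $E$ would have probability at most $2^K(2/P)^{K/2}\le P^{-K/4}$.

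The mutual information between $z$ and the data is at most $(K\log P)/16$. Data processing applied to the indicator of $E$ gives
$$\mathbb P(E)\le\frac{(K\log P)/16+\log2}{(K\log P)/4}\le\frac12 .$$
Outside $E$, the loss is at least $\rho\gamma/2$. ∎

### A.3 Proof of Theorem 2 in Section 3

Let $\mathcal A=\{*\}\cup[K]$ and $\mathcal B=\{0\}\cup[K]$. The word $*$ has probability $1/2$, and its translation is uniform on $[K]$. Each *rare* word $a\in[K]$ has probability $1/(2K)$ and is always translated as $0$. In this proof, $O(\cdot)$ hides constants that depend on $m$.

Fix $\alpha\ge0$ and a maximizer $\widehat T$ of (8). Put
$$d=\frac1K\sum_{a\in[K]}\sum_{b\in[K]}\widehat T_{ab} ,$$
so that $\|\widehat T-T\|_\pi\ge d$.

Let $\widehat\Pi_{ib}=\sum_aX_{ia}\widehat T_{ab}$, which is positive whenever $Y_{ib}>0$. The optimality conditions provide multipliers $Z_a\ge0$ with
$$\sum_i\frac{X_{ia}Y_{ib}}{\widehat\Pi_{ib}}+\frac{\alpha}{\widehat T_{ab}}\le Z_a\qquad\text{for all }a,b, \tag{14}$$
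with equality if $\widehat T_{ab}>0$. Here $0/0=0$. Let $N'$ be the total number of target tokens. Multiplying (14) by $\widehat T_{ab}$ and summing gives
$$\sum_{a\in[K]}Z_a\le Z:=N'+\alpha K(K+1).$$

We derive two lower bounds for $d$. For $\alpha>0$, (14) gives $\widehat T_{ab}\ge\alpha/Z_a$. By the Cauchy–Schwarz inequality,
$$d\ge\frac{\alpha K^2}Z=\frac K{K+1}\Big(1-\frac{N'}Z\Big). \tag{15}$$
This also holds trivially for $\alpha=0$.

For the second bound, call $(i,b)\in[n]\times[K]$ *clean* if the following three conditions hold.

- $Y_{ib}=1$.
- Pair $i$ contains a rare word, and no rare word occurs in it twice.
- No other pair contains both $b$ and a rare word of pair $i$.

Label each pair that contains a rare word by one of its rare tokens, chosen uniformly. Let $n_a$ count the clean $(i,b)$ for which pair $i$ has label $a$. By (14), each of these satisfies $\widehat\Pi_{ib}\ge1/Z_a$. On the other hand, each entry $\widehat T_{ab}$ with $a,b\in[K]$ contributes to at most one clean $\widehat\Pi_{ib}$, with coefficient one. Consequently,
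$$\frac{\big(\sum_{a\in[K]}\sqrt{n_a}\big)^2}Z\le\sum_{(i,b)\text{ clean}}\widehat\Pi_{ib}\le Kd+2H,\qquad H:=\max_{b\in[K]}\sum_iX_{i*}Y_{ib}. \tag{16}$$
The term $2H$ covers the word $*$ and the null word, if there is one, because $Y_{ib}\ge1$ implies $X_{i*}\ge1$.

Each sum in the definition of $H$ has mean and variance $O(n/K)$. Hence $\mathbb EH=O(n/K+\sqrt n)=o(K)$.

To control $n_a$, let $\widetilde n_a\ge n_a$ be the number of target tokens from $[K]$ in pairs with label $a$. It has variance $O(n/K)$ and mean
$$\bar n=\kappa N/K,\qquad\kappa=(1-e^{-m/2})/2 .$$
Among all the tokens counted by the $\widetilde n_a$, the expected number that violate one of the first two conditions is $O(n/K)$. A given other pair shares a rare word with pair $i$ with probability $O(1/K)$, and independently contains $b$ with probability $O(1/K)$. So the expected number that violate the third condition is $O(n^2/K^2)$.

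Both numbers are $o(n)$. By symmetry, and since $n/K\to\infty$, we get $\mathbb E|n_a-\bar n|=o(\bar n)$. The inequality $\sqrt{n_a}\ge\sqrt{\bar n}-|n_a-\bar n|/\sqrt{\bar n}$ now yields
$$\sum_{a\in[K]}\sqrt{n_a}\ge(1-o_p(1))K\sqrt{\bar n}.$$

Since $N'/N\to1$ in probability, (16) gives $d\ge\kappa N'/Z-o_p(1)$. The error term does not depend on $\alpha$ or on the maximizer. Combining this with (15),
$$d\ge\frac\kappa{1+\kappa}-o_p(1).$$
For $m\ge1$ we have $\kappa/(1+\kappa)>0.16>1/7$. ∎

### A.4 Proofs of Section 4

We fix $a$ and drop it from the subscripts, except in the proof of Corollary 5.

#### A.4.1 Proof of Lemma 3

If $c(F)\ge R$, then (7) gives $R\widehat T=w\le c1_F$ coordinatewise. If $c(F)<R$, then $R\widehat T\ge w\ge c1_F$. In both cases,
$$\|R\widehat T-c1_F\|_1=|R-c(F)|\le|R-r|+\|c1_F-rT\|_1 ,$$
where the inequality uses that the row $T$ sums to one. The result follows from
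$$r\|\widehat T-T\|_1\le|R-r|+\|R\widehat T-c1_F\|_1+\|c1_F-rT\|_1 .\qquad∎$$

#### A.4.2 Proof of Theorem 4

Let $s=|J|$. Condition (9) reads $r\ge s\Psi(\varepsilon,\theta)$. Since $\log(1+x)\le x$, it implies
$$r\varepsilon^2\ge s(1+m\theta). \tag{17}$$
Set $t=\log(m/\varepsilon)$ and $F=\{b:\xi_b\ge t\}$. This set is an initial segment of the ranking, and is independent of $c$. Lemma 3 gives
$$\frac r2\,\mathbb E\|\widehat T-T\|_1\le\mathbb E|R-r|+\mathrm I+\mathrm{II}+\mathrm{III},$$
where
$$\mathrm I=\sum_{b\in J}\mathbb E|c_b-rT_b|,\qquad\mathrm{II}=r\sum_{b\in J}T_b\,\mathbb P(b\notin F),\qquad\mathrm{III}=\sum_{b\notin J}\mathbb P(b\in F)\,\mathbb Ec_b .$$

As $R\sim\mathrm{Poi}(r)$, we have $\mathbb E|R-r|\le\sqrt r\le r\varepsilon$. Next, $\mu(J)\le2m\theta$. So (10), (17) and the Cauchy–Schwarz inequality give
$$\mathrm I\le\sqrt{8rs(1+2m\theta)}\le4r\varepsilon .$$
By Lemma 8,
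$$\mathrm{II}\le460\,r\sum_{b\in J}\max\Big\{\frac\varepsilon s,\frac{\varepsilon\mu_b}{m\theta}\Big\}\le1380\,r\varepsilon .$$

For III, note that each $D_b$ is an integer, so $\mathbb Ec_b\le\mathbb EQ_b$. If $T_b>\mu_b$, then (10) gives $\mathbb Ec_b\le16rT_b$. If $T_b\le\mu_b$, then (10) gives
$$\mathbb Ec_b\le rT_b+\min\{16\beta_b,4\sqrt{\beta_b}\}.$$
In the latter case, Lemma 7 and the inequality $\sqrt{1+\beta}\min\{16\beta,4\sqrt\beta\}\le23\beta$ yield
$$\mathbb P(b\in F)\,\mathbb Ec_b\le9rT_b+46\,\frac\varepsilon m\,\beta_b .$$
Since $\sum_b\beta_b\le2rm$, we conclude that
$$\mathrm{III}\le16r\sum_{b\notin J}T_b+92\,r\varepsilon .$$
Adding the four bounds proves the theorem with $C=3000$. ∎

#### A.4.3 Proof of Corollary 5

Suppose first that $N\ge2S\Psi(\varepsilon,\theta)$. Let $J_a$ be the support of $T_{a\cdot}$, and put
$$u_a=\max\Big\{1,\ \frac{|J_a|}{S\pi_a},\ \frac{q(J_a)}\theta\Big\}.$$
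On $\mathcal T(S,\theta)$ we have $\sum_a\pi_au_a\le3$.

Let $\theta_a=\min(1,u_a\theta)$, so that $q(J_a)\le\theta_a$. By (3), $\Psi(u_a\varepsilon,\theta_a)\le\Psi(\varepsilon,\theta)/u_a$. Therefore
$$N\pi_a\ge2|J_a|\,\Psi(u_a\varepsilon,\theta_a).$$
If $u_a\varepsilon\le1$, Theorem 4 bounds the expected error of row $a$ by $Cu_a\varepsilon$. Otherwise the same bound holds because the error is at most $2$. Summing over $a$ gives $\mathbb E\|\widehat T-T\|_\pi\le3C\varepsilon$.

By (12), $\Psi(\varepsilon/(3C),\theta)\le9C^2\Psi(\varepsilon,\theta)$. The first claim follows with $C_1=18C^2$.

The second claim follows from the first and Theorem 1. Rounding $n$ up to a multiple of four costs only a constant factor, because $S\Psi(\varepsilon,\theta)/m\ge S\theta\ge C_0$. ∎

### A.5 Lemmas used in the proof of Theorem 4

We now fix both $a$ and $b$, and drop both subscripts. The index $i$ ranges over the first half of the data.

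**Lemma 7.** *For every $t\in\mathbb R$,*
$$\mathbb P(\xi\ge t)\le2e^{-t}\sqrt{1+\beta}+\frac{2rT}{\sqrt\beta}.$$

*Proof.* Let $\mathbb P_0$ be the law under which the sequences $(X_i)$ and $(Y_i)$ have their true marginals but are independent. Denote the two entries of the maximum in (5) by $\xi^{(1)}$ and $\xi^{(2)}$.

Under $\mathbb P_0$, condition on all the $Y_i$ and on the unordered values $\{X_i,X_{i'}\}$ in each couple. This fixes $Q$ and $\widehat\beta$, while the non-zero terms of $\Sigma$ have independent uniform signs. By Hoeffding's inequality, the event $\xi^{(1)}\ge u$ has conditional probability at most $e^{-u}$, for every $u$.

Condition instead on all the $Y_i$ and on the multiset of the $X_i$. This again fixes $\widehat\beta$. Let $A$ and $M$ be the numbers of indices with $X_i\ge1$ and with $Y_i\ge1$. The first set of indices is uniform among sets of size $A$. For an integer $j\ge1$, the conditional probability of $C\ge j$ is thus at most
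$$\binom Mj\Big(\frac{2A}n\Big)^j\le\Big(\frac{e\widehat\beta}j\Big)^j .$$
Since $\xi^{(2)}$ is non-decreasing in $C$, the event $\xi^{(2)}\ge u$ also has conditional probability at most $e^{-u}$.

Take $u=t-\frac12\log(1+\widehat\beta)$. As $\mathbb E_0\widehat\beta=\beta$, Jensen's inequality gives
$$\mathbb P_0(\xi\ge t)\le2e^{-t}\sqrt{1+\beta}.$$

It remains to bound the total variation distance between $\mathbb P$ and $\mathbb P_0$. Let $\varrho^2=\lambda T^2/\mu$, so that $n\varrho^2/2=(rT)^2/\beta$. If $\varrho^2>1/2$, the lemma is trivial. If $T=0$, then $\mathbb P=\mathbb P_0$. In the remaining case we claim that $I(X_i;Y_i)\le e\varrho^2$.

In Model 1, write $Y_i=U+V_1+V_2$. Here $U$ counts the copies of $b$ produced by $a$. The term $V_1$ counts the spurious copies of $b$, together with the copies from tokens of other words that produce exactly one copy. Then $V_1$ is Poisson with mean at least $(\mu-\lambda T)/e$, and $(X_i,U)$, $V_1$, $V_2$ are independent. By data processing and (11),
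$$I(X_i;Y_i)\le I(X_i;U+V_1)\le\lambda T\log(1+eT/\mu)\le e\varrho^2 .$$

In the one-to-one model, $(X_i,Y_i)$ is bivariate Poisson, and
$$\mathbb E\big[e^{-x\lambda}(1+x)^{X_i}\,e^{-y\mu}(1+y)^{Y_i}\big]=e^{xy\lambda T}.$$
Comparing coefficients shows that the orthonormal Charlier polynomials of degrees $j$ in $X_i$ and $l$ in $Y_i$ have inner product $\varrho^j1\{j=l\}$ (Campbell, 1934). Hence
$$I(X_i;Y_i)\le\log(1+\chi^2)=\log\sum_{j\ge0}\varrho^{2j}\le2\varrho^2 .$$

This proves the claim. By Pinsker's inequality, the total variation distance over $n/2$ pairs is at most $\sqrt{en\varrho^2/4}\le2rT/\sqrt\beta$. ∎

**Lemma 8.** *Let $s\ge1$ and $\varepsilon,\theta\in(0,1]$, and assume $r\ge s\Psi(\varepsilon,\theta)$. Put $t=\log(m/\varepsilon)$ and $\tau=\max\{\varepsilon/s,\ \varepsilon\mu/(m\theta)\}$. Then*
$$T\,\mathbb P(\xi<t)\le460\,\tau .$$

*Proof.* Let $v=T/\tau$. We must show that $\mathbb P(\xi<t)\le460/v$, so we may assume $v\ge460$. Define
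$$L=\log\frac e\theta,\qquad k_0=\frac{r\varepsilon}s,\qquad x_0=\frac\varepsilon{m\theta},\qquad k=rT,\qquad x=\frac T\mu .$$
The assumption on $r$ and the definition of $\tau$ give
$$k_0\ge1,\qquad k_0x_0\ge k_0\log(1+x_0)\ge L\ge1,\qquad k\ge vk_0,\qquad x\ge vx_0. \tag{18}$$
Also, $\beta=k/x$ and $t\le L+\log(1/x_0)$.

The sums $\sum_iX_i$ and $\sum_iY_i$ have means at least $k\ge v$, and variances at most one and two times their means, respectively. By Chebyshev's inequality, the event
$$\beta/4\le\widehat\beta\le3\beta \tag{19}$$
has probability at least $1-12/v$.

*Case $x_0\le1$.* Put $\kappa=k\min(1,x)$. By (18), $\kappa\ge vk_0x_0\ge vL$ and $1/x_0\le k/v$. Since $kx\ge1$,
$$\frac1{x_0\max(1,\sqrt\beta)}\le\frac{\min(k,\sqrt{kx})}v\le\frac\kappa v .$$
On the event (19), it follows that
$$t-\frac12\log(1+\widehat\beta)\le L+\log\frac{2\kappa}v\le\frac{3\kappa}v .$$

By (10), $\mathbb E\Sigma=k$ and $\mathrm{Var}(\Sigma)\le\mathbb EQ\le16k^2/\kappa$. Chebyshev's and Markov's inequalities give
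$$\mathbb P\Big(\Sigma<\frac k2\Big)\le\frac{64}v,\qquad\mathbb P\Big(Q>\frac{vk^2}{24\kappa}\Big)\le\frac{384}v .$$
Outside these two events, $\xi^{(1)}\ge3\kappa/v$. Hence $\mathbb P(\xi<t)\le(12+64+384)/v=460/v$.

*Case $x_0>1$.* Now $t\le L\le k_0\log(2x_0)$ and $\lambda\le\mu/T=1/x\le1$. By fact (a),
$$\mathbb P(X_iY_i\ge1)\ge1-e^{-\lambda T/2}\ge\lambda T/4 .$$
Thus $C$ is binomial with mean at least $k/4$, and Chebyshev's inequality gives $\mathbb P(C<k/8)\le16/v$. If $C\ge k/8$ and (19) holds, then
$$\xi\ge\xi^{(2)}\ge\frac k8\log_+\frac x{24e}\ge\frac{vk_0}8\log\frac{vx_0}{24e}\ge k_0\log(2x_0)\ge t,$$
because $v\ge48e$. Hence $\mathbb P(\xi<t)\le28/v$. ∎
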